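\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Universally Optimal Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Line search frees a first-order method from knowing a smoothness constant. The method must still choose the norm in which smoothness is measured, and that choice determines its rate. We show that for convex problems the choice can be avoided. We give a deterministic method that receives only the domain and the target accuracy, and repeatedly searches the segment from its current point to a center of the remaining region. On $\ell_p$ balls, Schatten balls and simplices, it is optimal for all smoothness classes at once: every norm, every H\"older exponent and every mixture of them. Optimality holds up to logarithmic factors in the accuracy and in the number of oracle calls, against randomized methods that are told the class. The proof identifies the oracle complexity of each class with a shattering dimension. For example, logistic regression with bounded features over an $\ell_1$ ball is solved at the rate $\tilde O(1/k^3)$. Finally, we construct domains on which no method that queries feasible points has this property.
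\end{abstract}

\section{Introduction}

Let $X\subset\R^d$ be a known compact convex set, and let $f:\R^d\to\R$ be convex. We study
\begin{align}
\min_{x\in X} f(x), \label{problem}
\end{align}
where one oracle call returns the value and a subgradient of $f$ at a point. Unconstrained problems are included by letting $X$ be a ball, in any norm, that contains a minimizer.

Rates for \eqref{problem} come from a descent lemma, that is, from a bound
\begin{align}
f(x+h)\le f(x)+\ip{g}{h}+\omega(h)\qquad\text{for all }x,h\in\R^d,\ g\in\partial f(x). \label{descent}
\end{align}

\begin{definition}[Smoothness class]
A \emph{modulus} is an even function $\omega:\R^d\to[0,\infty)$ with $\omega(th)\le t^2\omega(h)$ for $t\ge1$. The class $\F(\omega)$ consists of the convex functions that satisfy \eqref{descent}.
\end{definition}

Moduli include $\|h\|^{1+\nu}$ for every seminorm and every $\nu\in[0,1]$, as well as finite sums, maxima and minima of these. One function belongs to many classes, and their optimal rates can have different exponents.

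Backtracking adapts within the one-parameter family $\omega(h)=\frac L2\|h\|_2^2$. Cavalcanti, Lessard and Wilson \cite{CLW} showed that the amount by which a trial step violates \eqref{descent} is useful information, and used it to shorten the search. Their worst-case rates are those of regular backtracking, and they observe that no procedure can beat regular backtracking on every instance. This leaves open how much a line search method can gain \emph{class by class}. We show that on the usual domains it can gain nearly everything that knowledge of $\omega$ would give. The method is
\begin{center}
\emph{to search toward a \textbf{stable center} of the points that are not yet ruled out.}
\end{center}
It takes no gradient step and forms no estimate of $\omega$.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:method}, we define universal line search (ULS), whose only inputs are $X$ and $\eps$.
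\item In Section~\ref{sec:rates}, we give its rates on standard problems, including $\tilde O(1/k^3)$ for sparse logistic regression.
\item In Section~\ref{sec:theory}, we attach a shattering dimension to every domain and modulus. It bounds the cost of ULS from above (Theorem~\ref{thm:upper}) and the cost of every randomized method from below (Theorem~\ref{thm:lower}). Hence ULS is optimal for all moduli at once, up to logarithms and a martingale constant of $X$ (Corollary~\ref{cor:main}).
\item We also prove that for general domains the martingale constant cannot be replaced by a power of $\log d$ (Theorem~\ref{thm:impossible}).
\end{itemize}

Throughout, $C$ denotes a sufficiently large absolute constant, and
\[
G:=\sup\{|\ip{g}{u-v}|:\ u,v,x\in X,\ g\in\partial f(x)\}.
\]
The method does not know $G$, which enters the bounds only inside logarithms.

\section{Universal line search}\label{sec:method}

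\subsection{Line search: criterion and search procedure}

\paragraph{Criterion.} Given $x,z\in X$ and $\eta>0$, we ask for a point $x^+\in[x,z]$ and an affine function $\ell\le f$ such that
\begin{align}
f(x^+)\le f(x),\qquad \ell\ge f(x^+)-\eta\quad\text{on }[x,z]. \label{criterion}
\end{align}
No norm appears in this criterion.

\paragraph{Search procedure.} Algorithm~\ref{alg:LS} enforces \eqref{criterion} by bisection. In it, $x_\tau=x+\tau(z-x)$, $t_\tau$ is the tangent plane that the oracle provides at $x_\tau$, and $p_\tau=t_\tau(z)-t_\tau(x)$.

\begin{algorithm}[h]
\caption{$\mathrm{LS}(x,z,\eta)$}\label{alg:LS}
\begin{algorithmic}[1]
\State \textbf{if} $p_0\ge0$ \textbf{return} $(x,t_0)$; \ \textbf{if} $p_1\le0$ \textbf{return} $(z,t_1)$
\State $(a,b)\gets(0,1)$
\While{$|p_a|(b-a)>\eta$}
\State $\tau\gets(a+b)/2$; \ \textbf{if} $p_\tau<0$ \textbf{then} $a\gets\tau$ \textbf{else} $b\gets\tau$
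\EndWhile
\State \Return $\bigl(x_a,\ (p_bt_a-p_at_b)/(p_b-p_a)\bigr)$
\end{algorithmic}
\end{algorithm}

\subsection{Stable centers}

Let $\|\cdot\|_X$ be the norm with unit ball $X-X$, on the span of that set. For points $z_1,z_2,\dots$ write $\Delta_j=z_{j+1}-z_j$. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.

\begin{definition}[Martingale constant]
The constant $\beta=\beta(X)$ is the least number $\beta\ge1$ such that $\E\|\sum_j\sigma_j\Delta_j\|_X\le\beta$ for every finite $X$-valued martingale $(z_j)$ independent of the signs.
\end{definition}

\begin{proposition}\label{prop:beta}
Always $\beta\le\sqrt d$, and $\beta=1$ for ellipsoids. For $\ell_p$ and Schatten-$p$ balls with $1<p<\infty$, $\beta\le C\max\{p,p/(p-1)\}$. Moreover, $\beta\le C\log(2m)$ for the unit balls of $\ell_p^m$ and of the $m\times m$ Schatten-$p$ norms with $1\le p\le\infty$, for polytopes with $m$ vertices, and for centrally symmetric polytopes with $m$ facets.
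\end{proposition}

The definition of $\beta$ has a deterministic counterpart.

\begin{proposition}\label{prop:hedge}
For each $N$ there are continuous maps $\xi_j:X^j\to\R^d$, $1\le j\le N$, such that all $z_1,\dots,z_{N+1}\in X$ satisfy
\begin{align}
\frac1\beta\,\E\Bigl\|\sum_{j=1}^N\sigma_j\Delta_j\Bigr\|_X\le 2+\sum_{j=1}^N\ip{\xi_j(z_1,\dots,z_j)}{\Delta_j}. \label{hedge}
\end{align}
\end{proposition}

\begin{algorithm}[h]
\caption{Universal line search, $\mathrm{ULS}(X,\eps)$}\label{alg:ULS}
\begin{algorithmic}[1]
\For{$N=1,2,4,\dots$}
\State $\eta\gets\eps/(2N)$, \ $X_0\gets X$
\For{$k=1,\dots,N$}
\State $z_k\gets$ a solution of \eqref{center} in $X_{k-1}$; \ \textbf{if} $k=1$ \textbf{then} $x_0\gets z_1$
\State $(x_k,\ell_k)\gets\mathrm{LS}(x_{k-1},z_k,\eta)$
\State $X_k\gets\{u\in X:\ \ell_i(u)\le f(x_k)-\eps\text{ for all }i\le k\}$
\State \textbf{if} $X_k=\emptyset$ \textbf{return} $x_k$
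\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We now define the centers used by Algorithm~\ref{alg:ULS}. Let $g_i=\nabla\ell_i$, and for $i<k$ put
\[
m_i=\ell_i(z_i)-\ell_i(z_{i+1}),\qquad
s_{ik}=1+\frac{\ell_i(z_i)-\ell_i(z_k)}{m_i},\qquad
q_{ik}=\sum_{j=i+1}^{k-1}(s_{i,j+1}-s_{ij})^2 .
\]
Thus $s_{ik}$ is a normalized slack of cut $i$, and $q_{ik}$ records how much it has varied. The center $z_k\in X_{k-1}$ is chosen so that
\begin{align}
\ip{\Theta_k}{u-z_k}\le0\ \ \text{for all }u\in X_{k-1},\qquad
\boxed{\ \Theta_k:=N\xi_k-\sum_{i<k}\Bigl(\frac{7}{s_{ik}}+\frac{2s_{ik}}{s_{ik}^2+q_{ik}}\Bigr)\frac{g_i}{m_i}.\ } \label{center}
\end{align}
The sets $X_k$ are nested, so \eqref{criterion} gives $m_i\ge\eps/2$ and $s_{ik}\ge1$ for every choice of $z_k\in X_{k-1}$. Hence $\Theta_k$ is continuous in $z_k$, including its dependence through $m_{k-1}$. By Brouwer's theorem, the map $z\mapsto\mathrm{proj}_{X_{k-1}}(z+\Theta_k(z))$ has a fixed point, which solves \eqref{center}. Finding it requires no oracle calls.

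\subsection{Related work}

Universal gradient and level methods adapt to the H\"older exponent and constant in a fixed norm \cite{Nesterov,Lan}. Other methods compete with diagonal preconditioners \cite{Kunstner} or with several given norms \cite{Radiant}. In Euclidean space, Liu et al.\ \cite{Liu} adapt to eigenvalue decay for quadratics and for functions with Lipschitz Hessians, and \cite{AllDim} studies optimal complexity across all dimensions.

For a \emph{known} norm, Guzm\'an and Nemirovski \cite{GN} proved lower bounds by local smoothing, and Guzm\'an \cite{Guzman} asked for the complexity when the norm does not match the domain. Srebro and Sridharan \cite{SS} bounded the complexity of Lipschitz classes from below by a fat-shattering dimension. The closest upper bounds are recent. Mart\'inez-Rubio et al.\ \cite{MBGM} treat mismatched $\ell_p/\ell_q$ settings and relate Lipschitz classes to sequential fat-shattering. Loginov et al.\ \cite{Loginov} use Steiner points to settle the Euclidean-smooth class on the $\ell_1$ ball up to logarithms. These results fix the geometry of the objective in advance. Karmarkar, O'Carroll and Sidford \cite{KOS} learn it in the bilinear case and solve matrix games with $\tilde O(\eps^{-2/3})$ products. We know of no earlier method that is near-optimal for all norms at once.

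Several ingredients are borrowed. Separating at a point between an incumbent and a candidate is the in-out technique of Ben-Ameur and Neto \cite{BN}. Analytic centers with shifted cuts appear in \cite{AV}. Choosing a forecast by a fixed point so that a continuous bet cannot gain is defensive forecasting \cite{VTS}. Proposition~\ref{prop:hedge} is an instance of the duality between martingale and pathwise inequalities \cite{BeN}, and unconditional martingale differences (UMD) were brought into online learning in \cite{FRS}. Lemma~\ref{lem:volume} is a volumetric Sauer--Shelah lemma of the kind studied in \cite{RV}. Our lower bound combines local smoothing \cite{GN} with a guessing argument in the spirit of \cite{BGP}.

\subsection{Case study: the Euclidean ball}

Let $X=\{\|x\|_2\le R\}$. We can take $\xi_j=-z_j/(2R^2)$, because
\[
\E\Bigl\|\sum\sigma_j\Delta_j\Bigr\|_X\le\frac14+\frac{\sum\|\Delta_j\|_2^2}{4R^2},\qquad
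\sum\|\Delta_j\|_2^2\le R^2-2\sum\ip{z_j}{\Delta_j}.
\]
The field $\Theta_k$ is then the gradient of a strongly concave function of $z_k$. Indeed, the newest cut contributes the gradient of $\frac92\log(\ell_{k-1}(z_{k-1})-\ell_{k-1}(z_k))$. An older cut contributes $(7/s+2s/D)\nabla s$, where $s=s_{ik}$ is affine in $z_k$ and $D=s^2+(s-s_{i,k-1})^2+q_{i,k-1}$. The derivative of $7/s+2s/D$ in $s$ is at most $-7/s^2+4/D<0$. So on the ball each center solves an explicit convex program.

\section{Rates on standard problems}\label{sec:rates}

For $H\succeq0$, let $\|h\|_H^2=h^\top Hh$ and $W_H=\E\max_{x\in X}\ip{H^{1/2}Z}{x}$, where $Z$ is a standard Gaussian vector. In this section $\tilde O$ hides powers of $\beta$, $\log(2d)$ and $\log(2+G/\eps)$. The following is a consequence of Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:width}
For every $H\succeq0$ and $\nu\in[0,1]$ with $f\in\F(\|\cdot\|_H^{1+\nu})$, ULS makes
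$\tilde O\bigl(1+(W_H^{1+\nu}/\eps)^{1/(1+2\nu)}\bigr)$ oracle calls.
\end{proposition}

For balls of radius $R$, we have $W_H^2\le R^2\operatorname{tr}H$ in $\ell_2$ and $W_H^2\le2R^2\log(2d)\max_jH_{jj}$ in $\ell_1$.

\paragraph{Logistic regression + $\ell_1$ ball.} For the average logistic loss with features $b_1,\dots,b_m\in[-1,1]^d$, take $\nu=1$ and $H=\frac1{8m}\sum b_ib_i^\top$. ULS needs $\tilde O((R^2/\eps)^{1/3})$ calls. Acceleration in the $\ell_1$ geometry guarantees $\tilde O((R^2/\eps)^{1/2})$. A cubic rate based on Euclidean smoothness pays for $\lambda_{\max}(H)$, which can be $d$ times larger than $\max_jH_{jj}$.

\paragraph{Linear inverse problems + $\ell_1$ ball.} The same bound holds for $f(x)=\frac12\|Ax-y\|_2^2$ when $A$ has unit columns, however correlated they are. On the simplex, with $y=0$ and accuracy $\eps^2$, it gives the exponent $2/3$ that \cite{KOS} obtained for the maximum margin.

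\paragraph{Hinge loss + Euclidean ball.} For the average hinge loss with $\|b_i\|_2\le1$, take $\nu=0$ and $H=\frac1m\sum b_ib_i^\top$. ULS needs $\tilde O(R/\eps)$ subgradients, while the subgradient method guarantees $O(R^2/\eps^2)$. It has no access to the data or to a smoothed loss.

\section{Motivation and theoretical results}\label{sec:theory}

The violation used in \cite{CLW} is computed from the error of a linear model, which is turned into an estimate of $L$. The same error says something in every geometry. Define the symmetric convex sets
\[
K_\delta=\{a\in\R^d:\ \ip{a}{h}\le\omega(h)+\delta\text{ for all }h\}.
\]
If $f\in\F(\omega)$ and two affine minorants have error at most $\delta$ at a common point, their slopes differ by an element of $2K_\delta$. Under \eqref{criterion} these errors telescope. If $N$ line searches decrease $f$ by about $\eps$, a typical difference $g_k-g_{k-1}$ therefore lies in a constant multiple of $K_{\eps/N}$, for every valid modulus.

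The gradients themselves need not be this small. However, the centers force the matrix $(\ip{g_i}{\Delta_j})$ to have large minors, and a determinant does not change when rows are replaced by their differences. This is the source of acceleration. Large minors in turn produce the following structure.

\begin{definition}[Shattering dimension]
Let $n_\omega(\eps)$ be the largest $n$ for which there are $a_1,\dots,a_n\in K_{\eps/n}$ such that $\{(\ip{a_i}{x})_{i\le n}:x\in X\}$ contains a translate of $[-\eps,\eps]^n$. It is $0$ if there is no such $n\ge1$.
\end{definition}

Clearly $n_\omega(\eps)\le d$. For the Euclidean ball and $\omega=\frac L2\|\cdot\|_2^2$, the set $K_\delta$ is the ball of radius $\sqrt{2L\delta}$. Comparing volumes gives $n_\omega(\eps)\le\sqrt{\pi eLR^2/\eps}$, which is Nesterov's rate.

\subsection{The scope of universal guarantees}

Some condition on the domain is necessary.

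\begin{theorem}[A domain without a universal method]\label{thm:impossible}
For every power of two $T\ge2$ there are a polytope $X$ in dimension $O(T^5)$ and, for each $\pi\in\{0,1\}^T$, a modulus $\omega_\pi$ and a function $f_\pi\in\F(\omega_\pi)$ with $G\le2$ and a subgradient oracle, such that the following holds for methods whose queries and output lie in $X$.
\begin{enumerate}[label=(\roman*)]
\item Given $\pi$, a deterministic method solves every $f\in\F(\omega_\pi)$ to any accuracy $\eps\in(0,1)$ with $O(\eps^{-2}\log^2T)$ calls.
\item Without $\pi$, a randomized method that solves every $f_\pi$ to accuracy $1/8$ with probability $2/3$ needs $\Omega(T/\log T)$ calls.
\end{enumerate}
\end{theorem}

So the cost of not knowing the class can be polynomial in $d$. The next results bound it in terms of $\beta$.

\subsection{Theoretical results}

All proofs are in Appendix~\ref{app}.

\begin{theorem}[Upper bound]\label{thm:upper}
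Let $\omega$ be any modulus and $f\in\F(\omega)$. Put
\[
n=n_\omega\bigl(\eps/(C\beta^2)\bigr),\qquad \Lambda=\log\bigl(2+\beta(n+1)G/\eps\bigr).
\]
Then ULS returns $x\in X$ with $f(x)\le\min_Xf+\eps$ after $O((n+1)\Lambda)$ line searches and $O((n+1)\Lambda^2)$ oracle calls, all at points of $X$. The implied constants are absolute.
\end{theorem}

Let $Q_\omega(\eps)$ be the least number of calls with which some randomized method finds, for every $f\in\F(\omega)$ and with probability $2/3$, a point of value at most $\min_Xf+\eps$. This method knows $X$ and $\omega$, and may query and output anywhere in $\R^d$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every domain and modulus, if $n=n_\omega(\eps)\ge1$, then
\[
Q_\omega\Bigl(\frac{\eps}{128\log(1+n)}\Bigr)\ge\frac n{24}.
\]
The hard functions are differentiable and have a global minimizer in $X$.
\end{theorem}

Since $n\le d$, the two theorems give our main result.

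\begin{corollary}[Universal optimality]\label{cor:main}
For every modulus $\omega$ and every $f\in\F(\omega)$, the number of oracle calls made by $\mathrm{ULS}(X,\eps)$ is at most
\[
C\log^2\Bigl(2+\frac{dG}{\eps}\Bigr)\cdot\Bigl(1+Q_\omega\Bigl(\frac{\eps}{C\beta^2\log(1+d)}\Bigr)\Bigr).
\]
\end{corollary}

Thus, on $\ell_p$ balls, Schatten balls and simplices, knowledge of the smoothness class and randomization together gain only logarithmic factors.

\section{Future work and limitations}

\paragraph{Extensions.} Strong convexity and other growth conditions are not expressed by \eqref{descent}. It would be interesting to adapt to them in an unknown norm as well. We also do not know whether a large $\beta$ always prevents universal optimality.

\paragraph{Limitations.} The results concern exact oracles and count only oracle calls. For general domains the maps $\xi_j$ and the centers come from existence theorems, and we claim no running time. The absolute constants are very large, and we report no experiments. One factor $\Lambda$ in Theorem~\ref{thm:upper} is necessary, since Lipschitz problems need order $d\log(1/\eps)$ calls for small $\eps$ \cite{BGP}. The other logarithms may be removable. Finally, ULS chooses its own search directions, so it is not a step-size rule for gradient descent.

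\begin{thebibliography}{99}\small
\bibitem{AV} D. Atkinson and P. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. \emph{Math. Program.}, 1995.
\bibitem{BeN} M. Beiglb\"ock and M. Nutz. Martingale inequalities and deterministic counterparts. \emph{Electron. J. Probab.}, 2014.
\bibitem{BN} W. Ben-Ameur and J. Neto. Acceleration of cutting-plane and column generation algorithms: applications to network design. \emph{Networks}, 2007.
\bibitem{BGP} G. Braun, C. Guzm\'an and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{Burk} D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 1984.
\bibitem{CLW} J. Cavalcanti, L. Lessard and A. Wilson. Adaptive backtracking line search. \emph{ICLR}, 2025. arXiv:2408.13150.
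\bibitem{FRS} D. Foster, A. Rakhlin and K. Sridharan. ZigZag: a new approach to adaptive online learning. \emph{COLT}, 2017.
\bibitem{Guzman} C. Guzm\'an. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. \emph{COLT}, 2015.
\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem{Kunstner} F. Kunstner, V. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. \emph{NeurIPS}, 2023.
\bibitem{Lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 2015.
\bibitem{Liu} Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
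\bibitem{Loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings, and companion work on the smooth case. Preprints, 2026 (cited from memory; not used in the proofs).
\bibitem{Nesterov} Yu. Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 2015.
\bibitem{Rand} N. Randrianantoanina. Non-commutative martingale transforms. \emph{J. Funct. Anal.}, 2002.
\bibitem{RS} C. Rogers and G. Shephard. The difference body of a convex body. \emph{Arch. Math.}, 1957.
\bibitem{RV} M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.}, 2006.
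\bibitem{SS} N. Srebro and K. Sridharan. On convex optimization, fat shattering and learning. Note, 2012.
\bibitem{VTS} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem{AllDim} Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
\bibitem{Radiant} The radiant dissent of gradient descent methods. arXiv:2612.12891, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use one scaling property repeatedly:
\begin{align}
\theta K_\delta\subset K_{\theta^2\delta}\qquad\text{for }0<\theta\le1. \label{scale}
\end{align}
Indeed, if $a\in K_\delta$, then $\ip{\theta a}{h}=\theta^2\ip{a}{h/\theta}\le\theta^2\omega(h/\theta)+\theta^2\delta\le\omega(h)+\theta^2\delta$. In particular, $n_\omega(\eps)$ is nonincreasing in $\eps$.

\subsection{The domain}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
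The first and last points of a martingale in $X$ differ by a vector of $\|\cdot\|_X$-norm at most $1$. For ellipsoids the claim follows from orthogonality of martingale differences. John's theorem, applied to $X-X$, then gives $\beta\le\sqrt d$.

For martingales with values in $\ell_p$ \cite{Burk} or in the Schatten class $S_p$ \cite{Rand}, $1<p<\infty$, and any fixed signs,
\[
\Bigl(\E\bigl\|\textstyle\sum\sigma_j\Delta_j\bigr\|_p^p\Bigr)^{1/p}\le C\max\{p,\tfrac p{p-1}\}\Bigl(\E\bigl\|\textstyle\sum\Delta_j\bigr\|_p^p\Bigr)^{1/p}.
\]
This gives the second claim. In size $m$, each of these norms with $1\le p\le\infty$ is within an absolute factor of one with $\max\{p,p/(p-1)\}=O(\log 2m)$. The inequality passes to subspaces. This covers symmetric polytopes with $m$ facets, whose norms embed in $\ell_\infty^m$, and the simplex, for which $\|h\|_X=\|h\|_1/2$.

Finally, a polytope with $m$ vertices is an affine image of the simplex. A martingale in it lifts to the simplex by lifting its last value measurably and taking conditional expectations. The linear part of the affine map does not increase the corresponding norms.
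\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hedge}]
Let $\varphi$ be the left side of \eqref{hedge}, a continuous function on $X^{N+1}$. Let $\mathcal L$ be the linear space of functions $\sum_j\ip{\xi_j(z_1,\dots,z_j)}{\Delta_j}$ with continuous $\xi_j$. The probability measures $\mu$ on $X^{N+1}$ form a convex, weak$^*$ compact set. By Sion's minimax theorem,
\[
\inf_{l\in\mathcal L}\max_\mu\int(\varphi-l)\,d\mu=\max_\mu\inf_{l\in\mathcal L}\int(\varphi-l)\,d\mu .
\]
The infimum on the right is $-\infty$ unless $\mu$ annihilates $\mathcal L$. In that case $(z_j)$ is a martingale under $\mu$, so $\int\varphi\,d\mu\le1$. Hence some $l\in\mathcal L$ satisfies $\varphi-l\le2$ everywhere.
\end{proof}

\subsection{Four elementary lemmas}

\begin{lemma}\label{lem:LS}
Algorithm~\ref{alg:LS} enforces \eqref{criterion} with at most $3+\log_2(1+G/\eta)$ calls. The slope $g$ of its minorant satisfies $|\ip g{u-v}|\le G$ for $u,v\in X$.
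\end{lemma}

\begin{proof}
The two early returns satisfy \eqref{criterion} by the subgradient inequality. Otherwise $p_a<0\le p_b$ throughout, and $|p_a|\le G$ bounds the number of bisections. The output $\ell$ is a convex combination of $t_a$ and $t_b$ that is constant on $[x,z]$. We have $f(x)\ge t_a(x)\ge f(x_a)$, and
\[
t_b(x_a)=f(x_b)-(b-a)p_b\ge f(x_a)-(b-a)(p_b-p_a).
\]
The weight of $t_b$ is $|p_a|/(p_b-p_a)$. Hence $\ell(x_a)\ge f(x_a)-|p_a|(b-a)\ge f(x_a)-\eta$.
\end{proof}

\begin{lemma}\label{lem:psi}
Let $\Psi(s,q)=\log(s^2+q)+7\log s$. For $s>0$, $q\ge0$ and $s+h>0$,
\[
\Psi(s+h,q+h^2)\le\Psi(s,q)+\Bigl(\frac7s+\frac{2s}{s^2+q}\Bigr)h .
\]
\end{lemma}

\begin{proof}
Put $u=h/s>-1$ and $\theta=s^2/(s^2+q)\le1$. The claim reads
\[
\log(1+2\theta u+2\theta u^2)-2\theta u\le7\,(u-\log(1+u)).
\]
If $u\le1$, the left side is at most $2u^2$. Also $u-\log(1+u)=u^2\int_0^1\frac{t\,dt}{1+tu}\ge(1-\log2)u^2$, and $7(1-\log 2)>2$. If $u>1$, then $1+2\theta u+2\theta u^2\le(1+2\theta u)(1+u)$, so the left side is at most $\log(1+u)$. It remains to note that $8\log(1+u)\le8u\log2\le7u$.
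\end{proof}

\begin{lemma}\label{lem:det}
Let $M$ be an $r\times r$ matrix with $|M_{ii}|=1$ and $\sum_{j>i}M_{ij}^2\le B^2$ for all $i$. Then
\[
\det(I+M^\top M)\ge\bigl(1+\tfrac1{1+B^2}\bigr)^r .
\]
\end{lemma}

\begin{proof}
Let $M_k$ be the leading $k\times k$ block and $D_k=\det(I+M_k^\top M_k)$, with $D_0=1$. Let $P$ consist of the first $k-1$ rows of $M_k$, and let $v^\top$ be its last row. Then
\[
D_k=\det(I+P^\top P)\,\bigl(1+v^\top(I+P^\top P)^{-1}v\bigr).
\]
The first factor equals $\det(I+PP^\top)$. It is at least $D_{k-1}$ because $PP^\top\succeq M_{k-1}M_{k-1}^\top$. By Cauchy--Schwarz,
\[
v^\top(I+P^\top P)^{-1}v\ge\frac{v_k^2}{(I+P^\top P)_{kk}}=\frac1{1+t_k},\qquad t_k:=\sum_{i<k}M_{ik}^2 .
\]
We have $\sum_kt_k\le rB^2$, and $t\mapsto\log(1+\frac1{1+t})$ is convex and decreasing. Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $Y\subset\R^r$ be compact and convex, $\kappa>0$, $\Gamma\ge1$, and let $n\ge0$ be an integer. Suppose each coordinate varies by at most $2\kappa\Gamma$ on $Y$, and no projection of $Y$ onto more than $n$ coordinates contains an axis-parallel cube of side $2\kappa$. Then $\vol Y\le(4\kappa)^r\Gamma^n$.
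\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Let $Y'$ be the projection of $Y$ that drops the last coordinate, and let
\[
Y_t=\{y\in\R^{r-1}:\ (y,t-\kappa)\in Y\text{ and }(y,t+\kappa)\in Y\}.
\]
If the fiber of $Y$ over $y$ has length $\lambda$, then $\{t:y\in Y_t\}$ has length $(\lambda-2\kappa)_+$. Therefore
\[
\vol Y\le2\kappa\vol Y'+\int\vol Y_t\,dt\le2\kappa\vol Y'+2\kappa\Gamma\sup_t\vol Y_t .
\]
The set $Y'$ satisfies the hypothesis with $n$. If a coordinate projection of $Y_t$ contains a cube $Q$, then by convexity a coordinate projection of $Y$ contains $Q\times[t-\kappa,t+\kappa]$. So $Y_t$ is empty if $n=0$, and otherwise satisfies the hypothesis with $n-1$. Each of the two terms is thus at most $2\kappa(4\kappa)^{r-1}\Gamma^n$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $X_k=\emptyset$, every $u\in X$ has $f(u)\ge\max_i\ell_i(u)>f(x_k)-\eps$. So the output is correct. Set
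\[
B=e^9,\quad \gamma=\frac1{24}\log\Bigl(1+\frac1{1+B^2}\Bigr),\quad \kappa=\frac{\gamma^3}{576B\beta},\quad \Gamma=1+\frac G{\kappa\eps},\quad n=n_\omega(\kappa^2\eps).
\]
We show that a horizon $N$ that ends with $X_N\ne\emptyset$ satisfies
\begin{align}
\gamma N\le(n+1)\log\Gamma. \label{goal}
\end{align}
Since $\log\Gamma=O(\Lambda)$ and the horizons double, this gives $O((n+1)\Lambda)$ line searches in total. By Lemma~\ref{lem:LS}, each makes $O(\Lambda)$ calls, and the theorem follows.

Fix such a horizon and any $z_{N+1}\in X_N$. Define $m_N$, $s_{i,N+1}$ and $q_{i,N+1}$ by the same formulas as before. Let $\delta_i=f(x_i)-f(x_N)+\eps$, so that $\delta_1\ge\dots\ge\delta_N=\eps$.

\medskip\noindent\emph{Step 1: the centers are stable.}
We have $(s_{i,i+1},q_{i,i+1})=(2,0)$ and $s_{i,j+1}-s_{ij}=-\ip{g_i}{\Delta_j}/m_i$. Sum Lemma~\ref{lem:psi} over all $i<j\le N$, and add $N$ times \eqref{hedge}:
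\[
\frac N\beta\,\E\Bigl\|\sum_j\sigma_j\Delta_j\Bigr\|_X+\sum_{i=1}^N\Psi(s_{i,N+1},q_{i,N+1})\le(2+9\log2)N+\sum_{j=1}^N\ip{\Theta_j}{\Delta_j}\le9N .
\]
The last inequality uses \eqref{center} with $u=z_{j+1}\in X_{j-1}$. All terms on the left are nonnegative, since the slacks are at least $1$. Hence
\begin{align}
\E\Bigl\|\sum_j\sigma_j\Delta_j\Bigr\|_X\le9\beta, \label{stable}
\end{align}
and there is a set $J$ of at least $N/2$ indices with $\Psi\le18$. For $i\in J$, this gives $s_{i,N+1}^2+q_{i,N+1}\le B^2$. By \eqref{criterion} and the definition of $X_N$, $\ell_i(z_i)-\ell_i(z_{N+1})\ge\delta_i-\eta\ge\delta_i/2$. So $s_{i,N+1}\le B$ implies
\begin{align}
1/m_i\le2B/\delta_i\qquad(i\in J). \label{margin}
\end{align}

\medskip\noindent\emph{Step 2: the minors have a large sum.}
Let $M_{ij}=\ip{g_i}{\Delta_j}/m_i$ for $i,j\in J$. Then $M_{ii}=-1$ and $\sum_{j>i}M_{ij}^2\le q_{i,N+1}\le B^2$. By the Cauchy--Binet formula, $\det(I+M^\top M)$ is the sum of the squares of all minors of $M$, the empty minor being $1$. Lemma~\ref{lem:det} gives
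\begin{align}
\sum_{S,T\subset J,\ |S|=|T|}|\det M_{S,T}|\ \ge\ \det(I+M^\top M)^{1/2}\ \ge\ \bigl(1+\tfrac1{1+B^2}\bigr)^{N/4}=e^{6\gamma N}. \label{large}
\end{align}

\medskip\noindent\emph{Step 3: consecutive slopes are close.}
Let $\ell\le f$ be affine with $f(x)-\ell(x)\le e$, and let $g\in\partial f(x)$. Comparing $\ell(x+h)\le f(x+h)$ with \eqref{descent} shows that $\nabla\ell-g\in K_e$.

Let $2\le i\le N$. By \eqref{criterion}, the errors of $\ell_{i-1}$ and $\ell_i$ at $x_{i-1}$ are at most $\eta$ and $\delta_{i-1}-\delta_i+\eta$. Since the sets $K_\delta$ are symmetric, convex and increasing in $\delta$,
\[
\tfrac12(g_i-g_{i-1})\in K_{\delta_{i-1}-\delta_i+\eps/N}.
\]
Define
\[
w_i=1+N\eps\Bigl(\frac1{\delta_i}-\frac1{\delta_{i-1}}\Bigr)\ge1,\qquad a_i=\frac{\eps}{w_i\delta_{i-1}}\cdot\frac{g_i-g_{i-1}}2 .
\]
The factor $\eps/(w_i\delta_{i-1})$ is at most $1$, and
\[
\frac{\eps^2}{w_i^2\delta_{i-1}^2}\Bigl(\delta_{i-1}-\delta_i+\frac\eps N\Bigr)\le\frac1{w_i^2}\Bigl(\eps^2\Bigl(\frac1{\delta_i}-\frac1{\delta_{i-1}}\Bigr)+\frac\eps N\Bigr)=\frac{\eps}{Nw_i}.
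\]
By \eqref{scale}, telescoping and Lemma~\ref{lem:LS},
\begin{align}
a_i\in K_{\eps/N},\qquad\sum_{i=2}^Nw_i\le2N,\qquad|\ip{a_i}{u-v}|\le G\ \text{ for }u,v\in X. \label{diff}
\end{align}

\medskip\noindent\emph{Step 4: minors of the differences are small.}
Let $\mu_r$ be the largest absolute value of an $r\times r$ minor of $(\ip{a_i}{\Delta_j}/\eps)_{ij}$. We claim that
\begin{align}
\mu_r\le2(144\beta\kappa)^r\,\Gamma^n. \label{mu}
\end{align}
This is clear if $r=0$ or $\mu_r=0$. Otherwise take rows $S$ and columns $T$ that attain $\mu_r$, and let $Ax=(\ip{a_i}x/\eps)_{i\in S}$.

The function $c\mapsto\E\|\sum\sigma_jc_j\Delta_j\|_X$ is convex and takes the same value at all vertices of $[-1,1]^N$. So \eqref{stable} gives $\E\|\sum_{j\in T}t_j\Delta_j\|_X\le9\beta$ for $t$ uniform on $[-1,1]^T$. By Markov's inequality, the map $t\mapsto A\sum_{j\in T}t_j\Delta_j$ sends at least half of this cube into $18\beta(AX-AX)$. Its determinant has absolute value $\mu_r$. The Rogers--Shephard inequality \cite{RS} states that $\vol(Y-Y)\le\binom{2r}r\vol Y\le 4^r\vol Y$ for convex bodies $Y\subset\R^r$. Hence
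\[
2^{r-1}\mu_r\le(72\beta)^r\vol(AX).
\]

Suppose a projection of $AX$ onto $n'\ge1$ coordinates contains a cube of side $2\kappa$. The corresponding vectors $\kappa a_i$ lie in $K_{\kappa^2\eps/n'}$, by \eqref{scale}, \eqref{diff} and $n'\le N$. They map $X$ onto a set containing a cube of side $2\kappa^2\eps$. Thus $n'\le n$. Each coordinate varies by at most $G/\eps\le2\kappa\Gamma$ on $AX$, so Lemma~\ref{lem:volume} gives $\vol(AX)\le(4\kappa)^r\Gamma^n$. This proves \eqref{mu}.

\medskip\noindent\emph{Step 5: minors of $M$ are small.}
Let $S=\{i_1<\dots<i_r\}$ and $T$ be subsets of $J$ of size $r\ge1$. In $\det(\ip{g_i}{\Delta_j})_{i\in S,j\in T}$, replace $g_{i_t}$ for $t\ge2$ by
\[
g_{i_t}-g_{i_{t-1}}=\sum_{i_{t-1}<i\le i_t}2w_i\delta_{i-1}\,\frac{a_i}{\eps}.
\]
This does not change the determinant. Expand along the first row, whose entries have absolute value at most $G$, and use linearity in the other rows. Write $\bar w_t=\sum_{i_{t-1}<i\le i_t}w_i$, and note that $\delta_{i-1}\le\delta_{i_{t-1}}$ in this range. With \eqref{margin}, we get
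\[
|\det M_{S,T}|\le\prod_{t=1}^r\frac{2B}{\delta_{i_t}}\cdot rG\,\mu_{r-1}\prod_{t=2}^r2\delta_{i_{t-1}}\bar w_t
\le\frac{2BrG}{\eps}\,(4B)^{r-1}\mu_{r-1}\prod_{t=2}^r\bar w_t .
\]
The inequality $y\le e^{\gamma y}/\gamma$ and \eqref{diff} give $r\le e^{\gamma N}/\gamma$ and $\prod_t\bar w_t\le\gamma^{1-r}e^{2\gamma N}$. Insert these and \eqref{mu}, and use $576B\beta\kappa/\gamma=\gamma^2$:
\[
|\det M_{S,T}|\le\frac{4BG}{\gamma^3\eps}\,\Gamma^ne^{3\gamma N}\gamma^{2r}\le\Gamma^{n+1}e^{3\gamma N}\gamma^{2r}.
\]
The final bound also holds for $r=0$. Since $\sum_r\binom Nr^2\gamma^{2r}\le(1+\gamma)^{2N}\le e^{2\gamma N}$, the sum in \eqref{large} is at most $\Gamma^{n+1}e^{5\gamma N}$. Comparison with \eqref{large} proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Let $a_1,\dots,a_n$ attain $n=n_\omega(\eps)\ge1$, and put $\delta=\eps/n$. Testing the definition of $K_\delta$ on $\|h\|_H\le\delta^{1/(1+\nu)}$ shows that $a_i=H^{1/2}v_i$ with $\|v_i\|_2\le2\delta^{\nu/(1+\nu)}$. The $v_i$ are linearly independent. Let $Y$ be the orthogonal projection of $H^{1/2}X$ onto their span. Its Gaussian width is at most $W_H$, so Urysohn's inequality gives $(\vol Y)^{1/n}\le CW_H/n$. By Hadamard's inequality,
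\[
2\eps\le2\delta^{\nu/(1+\nu)}(\vol Y)^{1/n}\le2(\eps/n)^{\nu/(1+\nu)}\,CW_H/n .
\]
Thus $n^{1+2\nu}\le(CW_H)^{1+\nu}/\eps$. Use this at accuracy $\eps/(C\beta^2)$ in Theorem~\ref{thm:upper}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a_1,\dots,a_n\in K_\delta$, $\delta=\eps/n$, attain $n_\omega(\eps)$. Choose constants $c_i$ so that the functions $y_i(x)=(\ip{a_i}x-c_i)/\eps$ map $X$ onto a set containing $[-1,1]^n$. Put
\[
\theta=\frac1{32\log(1+n)}<\frac14,\qquad\chi=\frac{\theta\eps}{8n},\qquad\zeta=\frac{\chi}{\log(1+n)} .
\]

\medskip\noindent\emph{A local smoothing of the maximum.}
For $v\in\R^n$, let $\bar v=\max\{0,v_1,\dots,v_n\}$ and
\[
S(v)=\max\Bigl\{\ip pv-\zeta\sum_i\int_0^{p_i}\log(1+nt)\,dt\ :\ p\ge0,\ \sum_ip_i\le1\Bigr\}.
\]
The penalty and its partial derivatives lie in $[0,\chi]$, so $\max\{0,\bar v-\chi\}\le S(v)\le\bar v$. Its Hessian form is $\zeta\sum_ih_i^2/(p_i+1/n)\ge\zeta\|h\|_1^2/2$, by Cauchy--Schwarz. Hence the maximizer $p$ is unique and equals $\nabla S(v)$. By conjugacy, and because $S$ is $1$-Lipschitz in $\ell_\infty$,
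\begin{align}
S(v+u)-S(v)-\ip{\nabla S(v)}u\le\min\{2\|u\|_\infty,\ \|u\|_\infty^2/\zeta\}. \label{smooth}
\end{align}
Moreover, $p_i=0$ whenever $v_i<\bar v-\chi$. Otherwise, moving a little mass from $i$ to a largest coordinate, or removing it if $\bar v=0$, would increase the objective. So $S(v)$ and $\nabla S(v)$ are determined by the coordinates with $v_i\ge\bar v-\chi$.

\medskip\noindent\emph{The hard functions.}
Draw independent uniform \emph{labels} $(\sigma_i,o_i)\in\{\pm1\}\times\{1,\dots,n\}$. Let $f(x)=S(v(x))$, where
\begin{align}
v_i(x)=\theta\eps\Bigl(\frac12+\frac{o_i}{2n}-\sigma_iy_i(x)\Bigr). \label{piece}
\end{align}
To see that $f\in\F(\omega)$, fix $h$ and let $t=\max_i|\ip{a_i}h|$. Since $\theta^2/\zeta=1/(4\delta)$, \eqref{smooth} bounds the linearization error of $f$ by $\min\{t/2,\,t^2/(4\delta)\}$. If $t\ge2\delta$, then $\omega(h)\ge t-\delta\ge t/2$. If $0<t<2\delta$, then $\delta\le\omega(2\delta h/t)\le(2\delta/t)^2\omega(h)$, so $\omega(h)\ge t^2/(4\delta)$. In both cases \eqref{descent} holds.

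We have $f\ge0$, with equality at a point of $X$ where $y=\sigma$. If $f(x)\le\theta\eps/4=\eps/(128\log(1+n))$, then $v_i(x)\le\theta\eps/4+\chi<\theta\eps/2$, and so $\sigma_iy_i(x)>0$ for all $i$. A successful method therefore finds every sign $\sigma_i$.

\medskip\noindent\emph{Each call can be simulated with few probes.}
Each label has $2n$ candidates, and each candidate has a value at $x$ given by \eqref{piece}. A \emph{probe} asks whether a candidate is the true label. We never repeat a probe or probe a label that has been found.

To answer a call at $x$, scan the candidates of positive value, for all labels together, in decreasing order of value. Probe as needed, and stop at the first true candidate or at the end of the list. This determines $\bar v(x)$. Given the past, each probe succeeds with probability at least $1/(2n)$, so the scan uses at most $2n$ probes in expectation.

Next, probe the unresolved candidates with value in $[\bar v-\chi,\bar v]$. For a fixed index and sign, the values are $4\chi$ apart, so there are at most $2n$ of these. By locality, $f(x)$ and $\nabla f(x)$ are now determined. Thus $Q$ calls use at most $4nQ$ probes in expectation.

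\medskip\noindent\emph{Finding the signs takes many probes.}
Fix $i$, the other labels and the randomness of the method. Until one succeeds, the probes of label $i$ follow a fixed list, of length $b\le2n$. All labels off this list produce the same run and hence the same guess of $\sigma_i$. The guess is therefore correct with probability at most $\frac12+\frac b{2n}$. The number $P_i$ of probes of label $i$ has mean $\sum_{t=1}^b(1-\frac{t-1}{2n})\ge b/2$.

Removing the conditioning gives $\frac23\le\frac12+\E P_i/n$. Summing over $i$, we get $n^2/6\le4nQ$, that is, $Q\ge n/24$.
\end{proof}

\subsection{A domain without a universal method}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Attach a unit vector $e_v\in\R^d$ to each nonempty binary string $v$ of length at most $T$, so that $|\ip{e_u}{e_v}|\le1/(16T^2)$ for $u\ne v$. Normalized random sign vectors achieve this with $d=O(T^5)$, by Hoeffding's inequality and a union bound. Write $\pi_k$ for the prefix of $\pi$ of length $k$. Set $x_\pi=\sum_{k=1}^Te_{\pi_k}$, let $X$ be the convex hull of these points, and define
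\[
f_\pi(x)=\max_{1\le k\le T}\Bigl(1-\ip{e_{\pi_k}}x-\frac k{2T}\Bigr),\qquad\omega_\pi(h)=2\max_{1\le k\le T}|\ip{e_{\pi_k}}h|.
\]
Clearly $f_\pi\in\F(\omega_\pi)$. The oracle returns the gradient of the first maximizing piece.

For each $x\in X$ fix a distribution $p$ on $\{0,1\}^T$ with $x=\sum_{\pi'}p(\pi')x_{\pi'}$. Let $p(v)$ be the probability of the prefix $v$. Then
\begin{align}
|\ip{e_v}x-p(v)|\le\frac1{16T}. \label{mass}
\end{align}
In particular $G\le2$.

\medskip\noindent\emph{Part (i).} Let $U$ be the incidence matrix of the points of $\{1,\dots,T\}$ against its dyadic intervals, and let $a^2=1+\log_2T$. Define the Hilbert seminorm
\[
|h|=\min\{\|w\|_2:\ Uw=(\ip{e_{\pi_k}}h)_k\}.
\]
Each row of $U$ has $a^2$ ones, so $\omega_\pi(h)\le2a|h|\le|h|^2/(2\alpha)+2\alpha a^2$ for every $\alpha>0$.

At a vertex $x$ of $X$, the vector $(\ip{e_{\pi_k}}x)_k$ is the indicator of an initial interval plus an error of Euclidean norm at most $1$. An initial interval is a disjoint union of at most $a^2$ dyadic intervals, and singletons are dyadic. So $|x|\le a+1\le 2a$ on $X$.

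Given $f\in\F(\omega_\pi)$, start at $u_0\in X$. Let $u_{k+1}$ minimize $\ip{g_k}u+|u-u_k|^2/(2\alpha)$ over $X$, where $g_k\in\partial f(u_k)$. By \eqref{descent} and the optimality of $u_{k+1}$, every $u\in X$ satisfies
\[
f(u_{k+1})\le f(u)+\frac{|u-u_k|^2-|u-u_{k+1}|^2}{2\alpha}+2\alpha a^2 .
\]
Sum over $Q$ steps with $\alpha=2/\sqrt Q$. The average of $u_1,\dots,u_Q$ has error at most $8a^2/\sqrt Q$.

\medskip\noindent\emph{Part (ii).} Fix a query $x\in X$. Let $j$ be the first index with $p(\pi_j)\le1/(4T)$, or $j=T$ if there is none. By \eqref{mass}, piece $j$ exceeds each later piece by at least $\frac1{2T}-\frac1{4T}-\frac1{8T}>0$. So the answer is determined by $\pi_j$. The parent of this string has probability greater than $1/(4T)$, and there are at most $4T$ such strings of each length. As $\pi$ varies, the query therefore has at most $8T^2$ possible answers.

We have $f_\pi(x_\pi)<0$. If $x\in X$ has error at most $1/8$, the last piece and \eqref{mass} give $p(\pi)>1/4$. So one output solves at most three of the functions. A deterministic method with $Q$ calls thus succeeds for a uniform $\pi$ with probability at most $3(8T^2)^Q2^{-T}$. By averaging, the same holds for a randomized method. Success probability $2/3$ forces $Q=\Omega(T/\log T)$.
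\end{proof}

\end{document}
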